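# Feedback or Drift? A Sharp Threshold for Auditing Model Archives

Claude

*Autonomous unpublished manuscript*

## Abstract

When a retrained score and its outcomes move together, the score may be changing the outcomes or following a changing population. We determine when stored models and logged outcomes can distinguish the two without an experiment. Outcomes are additive in a persistent fundamental, a drift term, a response to the score, and regular noise. Features are uniform on a $d$-dimensional cube. The fundamental has random detail of Hölder smoothness $\beta$ that the retraining rule does not know in advance. Drift has smoothness $\gamma$ in the features and may vary arbitrarily over time. For $\gamma>\beta$, we construct a confidence set for the response that is valid under every retraining rule. Under affine feedback, if the later vintages reach accuracy $\varepsilon$ and the sample is at least of minimax size for that accuracy, its diameter is at most of order $\varepsilon^{\min\{d/2,\gamma-\beta\}/\beta}$. No valid procedure improves this order for all accurate rules. For $\gamma\le\beta$, there are accurate rules under which no valid confidence set shrinks. For sufficiently smooth nonparametric feedback and $\gamma>\beta$, the same audit recovers a time average of the local gain.

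---

A lender updates its credit model for several years. Over that period, a group of borrowers receives higher scores and repays more reliably. One explanation is that better terms improved repayment. Another is that the group's prospects improved and the model noticed. The explanations disagree about what would happen if the lender stopped using the score, yet both predict that scores and outcomes rise together.

Livdan, Maciel, and Schürhoff (2026) show that one deterministic deployment cannot separate fundamentals from feedback, and they propose the archive of past models as a source of identifying variation. Their archive results hold the fundamental fixed. Exact recovery also requires estimation errors with conditional mean zero, or with a bias that does not vary with the score. Both requirements are demanding. Institutions retrain largely because fundamentals change, and regularized models have biases that an auditor can rarely describe.

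We remove both requirements. The retraining rule may be any function of past data, and the auditor need not know it. Fundamentals may shift at every date, by amounts that do not vanish and in ways that depend on the past. The one restriction on drift is a bound on its smoothness across features. A recession may affect whole industries, for example, while leaving the fine distinctions between similar borrowers nearly intact.

Our main result is a sharp threshold for affine feedback. Let the persistent fundamental have smoothness $\beta$ and the drift have smoothness $\gamma$. *Valid confidence sets for the feedback gain can be made to shrink under every accurate retraining rule if and only if $\gamma>\beta$.* Above the threshold, the best diameter that can be guaranteed at prediction error $\varepsilon$ is of order

$$\varepsilon^{d/(2\beta)}+\varepsilon^{(\gamma-\beta)/\beta}.$$

The first term is the inverse square root of the number of local patterns that the model had to learn. The second is the size of the drift relative to the finest of those patterns. When $\gamma\ge\beta+d/2$, drift does not change the rate at all. The precision guarantee applies to a typical fundamental, and the archive must reach back to the start of learning.

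The argument rests on a constraint that every learner faces. Early vintages cannot contain the fine patterns in the fundamental, because too few outcomes have been observed. They must either omit those patterns or fill them with estimation noise. Omitted patterns reach outcomes without amplification, so they act as a holdout. Estimation noise acts as a treatment. Our audit has one moment condition for each case, and we prove that an accurate rule cannot make both uninformative. Smooth drift has little effect on either.

**Related literature.** The setting is performative prediction (Perdomo et al., 2020), with the outcome equation and archive of Livdan et al. (2026). Mendler-Dünner, Ding, and Wang (2022) identify performative effects through randomized scores, discrete scores, or a model that is more complex than the fundamental. Cheng, Hardt, and Mendler-Dünner (2023) use independent shocks in a time-invariant system with a responsive controller. Gao et al. (2026) estimate an unknown distributional response by perturbing the policy. Schmitt (2026) shows that histories without variation in the action leave feedback unidentified. Lee and Zrnic (2026) study the regret of retraining when feedback and exogenous change coexist. We ask whether the two can be separated.

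A learning transient can identify a slope that its limit does not. Lai and Robbins (1981) and Christopeit and Massmann (2018) establish this for particular scalar recursions in unchanging environments. Our bounds are uniform over rules, allow drift, and are polynomial in the sample size.

Several tools are borrowed. Removing a smooth confounder at fine scales is familiar from spatial statistics (Paciorek, 2010; Guan et al., 2023). There the fine variation in the exposure is assumed to be unconfounded. Here it is fitted to the outcomes, so it is correlated with both the fundamental and past noise. Our first moment condition adapts dynamic-panel instruments (Anderson and Hsiao, 1981; Arellano and Bover, 1995). The second uses sample splitting (Angrist and Krueger, 1995), and both are inverted as in Anderson and Rubin (1949). The limit on early learning is a Fano-type argument (Tsybakov, 2009). It is related to results showing that unusually fast learning is confined to exceptional parameters (Rissanen, 1986; Vovk, 2009).

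## 1 Retraining under Drift

This section describes the environment and defines the accuracy that the audit requires.

### 1.1 Setup

Dates are $t=1,\dots,T$, with $T=4n$. At date $t$, the institution deploys a vintage $m_t:[0,1]^d\to[-S,S]$. A unit with feature $x_t$ arrives and has outcome

$$y_t=u(x_t)+a_t(x_t)+f(m_t(x_t))+e_t. \tag{1}$$

Here $u$ is the persistent fundamental, $a_t$ is the drift, and $f$ is the feedback response.

A *retraining rule* chooses $m_t$ as a measurable function of $(x_i,y_i)_{i<t}$ and an independent random seed. A *drift process* chooses $a_t$ in the same way. Deterministic drift and models that stay fixed for long batches are special cases. The auditor observes the outcomes and features and can evaluate the stored vintages.

Write $\|\cdot\|$ for the $L^2$ norm on the cube, $|\cdot|$ for the Euclidean norm, and $\mathcal C^s(L)$ for the ball of radius $L$ in the Hölder norm of order $s$. The exponents $\beta,\gamma>0$ are not integers.

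**Assumption 1.** *The response is continuously differentiable on $[-S,S]$, with $f(0)=0$ and $1/\Lambda\le 1-f'\le\Lambda$ for some $\Lambda>1$. The fundamental satisfies $\|u\|_\infty\le U$. Every $a_t$ belongs to $\mathcal C^\gamma(L)$, where $L>0$, and $S\ge\Lambda(U+L+1)$.*

Let $\Phi$ be the inverse of $s\mapsto s-f(s)$. As in the structure theorem of Livdan et al. (2026), the stable predictor at date $t$ is $\Phi(u+a_t)$. Feedback is *affine* when $f(s)=ks$. The stable predictor is then $(u+a_t)/(1-k)$, so its variance is $(1-k)^{-2}$ times the variance without feedback. A confidence set for $k$ therefore measures how much fit is self-fulfilling.

**Assumption 2.** *The pairs $(x_t,e_t)$ are i.i.d., and $x_t$ is uniform on the cube. Conditional on $x_t$, the error has mean zero and satisfies $\mathbb E[e^{|e_t|/\sigma}\mid x_t]\le2$. For every $z\in\mathbb R$, the Kullback–Leibler divergence of the conditional law of $e_t+z$ from that of $e_t$ is at most $\iota z^2$.*

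Gaussian, logistic, and Laplace errors qualify. Fix an error level $\alpha\in(0,1/4)$ throughout.

### 1.2 Typical fundamentals

A rule that already knows $u$ can deploy $\Phi(u)$ forever, which leaves feedback unidentified. A guarantee for every rule must therefore leave something to be learned. We do so by adding arbitrarily small random detail to a given function.

Let $\Psi$ be supported in $[0,1]^d$, have more than $\max\{\beta,\gamma\}$ continuous derivatives, and be orthogonal to polynomials of degree at most $\max\{\beta,\gamma\}$. Choose it so that the functions

$$\psi_{lj}(x)=2^{ld/2}\Psi(2^lx-j),\qquad l\ge0,\quad j\in\{0,\dots,2^l-1\}^d,$$

are orthonormal. A translated and dyadically rescaled tensor product of Daubechies (1988) wavelets has these properties. We use two standard facts for $s\in\{\beta,\gamma\}$ (Meyer, 1992).

- **(W1)** If $g\in\mathcal C^s(1)$, then $|\int g\psi_{lj}|\le C2^{-l(s+d/2)}$.
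- **(W2)** If $|c_{lj}|\le2^{-l(s+d/2)}$, then $\sum c_{lj}\psi_{lj}\in\mathcal C^s(C)$.

**Assumption 3.** *For a fixed $\beta$-Hölder function $u_0$ and some $\varsigma>0$,*

$$u=u_0+\varsigma\sum_{l,j}2^{-l(\beta+d/2)}\zeta_{lj}\psi_{lj}. \tag{2}$$

*The $\zeta_{lj}$ are independent fair signs. They are drawn after the response, rule, and drift process are fixed, independently of all seeds and shocks. Every realization satisfies $\|u\|_\infty\le U/2$.*

By (W2), all realizations lie in one $\beta$-Hölder ball. Assumption 3 is needed for precision but not for coverage.

### 1.3 Accuracy up to drift

No rule can track drift that changes arbitrarily at every date. We ask only that each later vintage be close to the stable predictor for *some* admissible drift.

**Definition 1.** *The archive is $\varepsilon$-accurate if there are $v_t\in\mathcal C^\gamma(L)$ such that*

$$\frac2T\sum_{t>T/2}\|m_t-\Phi(u+v_t)\|^2\le\varepsilon^2. \tag{3}$$

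Taking $v_t=a_t$ gives ordinary tracking, and taking $v_t=0$ gives convergence to the persistent benchmark. The first half of the archive is unrestricted. The minimax sample size for learning a $\beta$-Hölder function to accuracy $\varepsilon$ is of order $\varepsilon^{-2-d/\beta}$ (Stone, 1982). We maintain

$$T\ge\varepsilon^{-2-d/\beta}. \tag{4}$$

**Proposition 1 (Accuracy is attainable).** *Suppose Assumptions 1–3 hold, feedback is affine, and $\gamma>\beta$. There is a projected stochastic gradient rule, which uses no knowledge of $k$ or the drift path, whose archive is $CT^{-\beta/(2\beta+d)}$-accurate with probability at least $1-\alpha$ for all large $T$, under every drift process.*

## 2 The Audit

Throughout this section, $\gamma>\beta$. The audit examines one scale, slightly coarser than the finest scale that an accurate model resolves.

### 2.1 Two moment conditions

Fix tuning constants $K\ge2$ and $c_1\in(0,1]$. Choose $b=2^{-l}$ with $K\varepsilon\le b^\beta<2^\beta K\varepsilon$, and set

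$$N=b^{-d},\qquad \rho=b^\beta,\qquad \tau=\lfloor c_1N/\rho^2\rfloor .$$

There are $N$ cells at this scale, and the detail in (2) at this scale has norm $\varsigma\rho$. Condition (4) gives $\tau\le n$. We use an early block $A_0=\{1,\dots,\tau\}$ and two late blocks, $A_1=\{2n+1,\dots,3n\}$ and $A_2=\{3n+1,\dots,4n\}$. A bar with subscript $i$ denotes the average over $A_i$.

Let $\psi(x)=(\psi_{lj}(x))_j\in\mathbb R^N$ and $[g]=\int g\psi$. For a candidate response $f_0$ and a test function $F$, the auditor computes

$$Z_t(f_0)=y_t\psi(x_t)-[f_0\circ m_t],\qquad X_t(F)=[F\circ m_t],\qquad V(F)=\sum_{t\le\tau}|X_t(F)|^2 .$$

If the candidate is correct, the conditional mean of $Z_t(f_0)$ is $[u]+[a_t]$. This mean is nearly constant over time, because smooth drift has small coefficients.

Let $\mathcal F$ be a class of responses satisfying Assumption 1, and let $\mathcal D$ be a class of test functions. Both are bounded in $C^s[-S,S]$ for an integer $s>\max\{\gamma+1,\,1+2\beta/d\}$. Group the cells into $Q$ equal dyadic cubes, and let $\mathcal W$ be the diagonal $N\times N$ matrices that are constant within groups. Let $\mathcal N$ be the size of a smallest $1/\tau$-net of $\mathcal D$ in the uniform norm. Define

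$$\ell=Q+\log\mathcal N,\qquad r=\sqrt{\ell/N}+b^{\gamma-\beta}.$$

We use two configurations.

- *Affine:* $\mathcal F$ consists of the affine responses, $\mathcal D$ contains only the identity, and $Q=1$. Then $\ell=1$.
- *Nonlinear:* $Q$ is the largest power of $2^d$ not exceeding $\log N$.

In both, $\ell/N\to0$ as $\varepsilon\to0$. Indeed, $\log\mathcal N\le C\tau^{1/s}$ (Kolmogorov and Tikhomirov, 1959) and $\tau\le N^{1+2\beta/d}$.

The confidence set $\widehat{\mathcal F}$ consists of all $f_0\in\mathcal F$ that satisfy

$$\Big|\sum_{t\le\tau}\big\langle X_t(F),\,Z_t(f_0)-\bar Z_2(f_0)\big\rangle\Big|\le C_0r\,\big(N+V(F)\big), \tag{5}$$

$$\tau\,\big|\big\langle W\bar Z_1(f_0),\,\bar Z_0(f_0)-\bar Z_2(f_0)\big\rangle\big|\le C_0r\,\big(N+\tau|\bar Z_1(f_0)|^2\big) \tag{6}$$

for all $F\in\mathcal D$ and all $W\in\mathcal W$ with entries in $[-1,1]$. In the affine configuration these are two scalar inequalities in the candidate gain.

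Condition (5) asks whether the patterns in early vintages left an unexplained trace in early outcomes. Condition (6) asks whether patterns visible in late outcomes were equally strong, net of feedback, before the model learned them. The late vintages would be an invalid instrument in (6), because they were trained on the early noise. Subtracting the correct response from late outcomes removes that channel.

### 2.2 Coverage

**Proposition 2 (Validity under every rule).** *There is a constant $C_0$ such that, for all small $\varepsilon$ and all $T$ satisfying (4),*

$$\Pr(f\in\widehat{\mathcal F})\ge1-\alpha$$

*for every retraining rule and every $f\in\mathcal F$, fixed $u$, and drift process satisfying Assumptions 1 and 2.*

Coverage requires neither an accurate rule nor a smooth $u$. A poor choice of $\varepsilon$ or $\beta$ within these conditions can make the set uninformative, but it does not make it invalid.

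### 2.3 Precision

The early block is too short for any rule to recover the detail at the audit scale. This remains true after the vintages are transformed by a test function.

**Lemma 1 (Early vintages miss the detail).** *Suppose Assumptions 1–3 hold, and fix $c_*,C_*>0$. There is $c_2>0$ such that, for every sufficiently small $c_1$, every $K$, and all small $\varepsilon$, with probability at least $1-\alpha$,*

$$\big|\bar X_0(F)-W[u]\big|>c_2\rho$$

*for all $F\in\mathcal D$ and all $W\in\mathcal W$ with $\max_j|W_{jj}|\le C_*$ and $N^{-1}\sum_jW_{jj}^2\ge c_*^2/2$.*

Accurate late vintages do contain the detail. Given functions $v_t$ satisfying (3), the factor with which it enters $F\circ m_t$ on late block $i$ is

$$\omega_i^F(x)=\frac1n\sum_{t\in A_i}\frac{F'}{1-f'}\Big(\Phi\big(u(x)+v_t(x)\big)\Big). \tag{7}$$

Early and late vintages must therefore differ. The next result shows that the audit uses this difference, however the rule arranges it.

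**Proposition 3 (Accuracy forces precision).** *Suppose Assumptions 1–3 hold and $f\in\mathcal F$. For every $c_*>0$, there are tuning constants $c_1,K$ and a constant $C$ with the following property. For all small $\varepsilon$, all $T$ satisfying (4), every rule, and every drift process, there is an event of probability at least $1-2\alpha$ on which:*

*(i) $f\in\widehat{\mathcal F}$.*

*(ii) If the archive is $\varepsilon$-accurate, then every $f_0=f-\delta F\in\widehat{\mathcal F}$ with $F\in\mathcal D$ and $\|\omega_2^F\|\ge c_*$ satisfies $|\delta|\le Cr$.*

Probabilities under Assumption 3 include the draw of $u$. Here and below, constants and the meaning of "small $\varepsilon$" never depend on $T$, the rule, or the drift process.

## 3 The Threshold

### 3.1 Affine feedback

Identify the affine confidence set with a set $\widehat{\mathcal K}$ of gains.

**Theorem 1 (Separating feedback from drift).** *Suppose Assumptions 1–3 hold, $f(s)=ks$, and $\gamma>\beta$. The audit can be tuned so that the following holds for all small $\varepsilon$, all $T$ satisfying (4), every retraining rule, and every drift process. With probability at least $1-2\alpha$, the set $\widehat{\mathcal K}$ contains $k$ and, if the archive is $\varepsilon$-accurate,*

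$$\operatorname{diam}\widehat{\mathcal K}\le C\,\varepsilon^{\min\{d/2,\ \gamma-\beta\}/\beta}. \tag{8}$$

The theorem assumes no overlap, instrument strength, or unbiasedness of the fitted models. It covers a rule designed to conceal its own feedback, provided that the rule ends up accurate.

**Corollary 1 (Rate in the sample size).** *Under the conditions of Theorem 1, suppose a rule is $C'T^{-\beta/(2\beta+d)}$-accurate with probability at least $1-\alpha$, as in Proposition 1. For large $T$, with probability at least $1-3\alpha$, the audit determines $k$ to within*

$$C\,T^{-\min\{d/2,\ \gamma-\beta\}/(2\beta+d)}.$$

When $\gamma\ge\beta+d/2$, this is the order of precision of a randomized holdout with $T^{d/(2\beta+d)}$ units. The prediction rate and the audit rate then multiply to $T^{-1/2}$. A harder prediction problem gives a more informative archive. For $d>2\beta$, the rate for the causal parameter is faster than the rate for the prediction itself.

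### 3.2 Optimality

For the lower bounds we favor the auditor in two ways. The procedure may be designed for one known rule and a known noise law, and it need only allow for nonrandom drift. Call a confidence set *valid* if, under that rule, it covers $k$ with probability at least $1-\alpha$ in every affine environment satisfying Assumption 1 with $\beta$-Hölder $u$ and deterministic drift.

**Theorem 2 (Limits of any audit).** *Let Assumption 2 hold, and let $\beta,\gamma>0$ be any noninteger exponents.*

*(i) Consider an affine environment without drift, with $1/\Lambda<1-k<\Lambda$ and a $\beta$-Hölder fundamental bounded by $U/2$. Suppose a rule satisfies $\mathbb E\sum_{t\le T}\|m_t-\bar m\|^2\le R$ for some $R\ge1$ and some nonrandom $\beta$-Hölder function $\bar m$ bounded by $S$. Then every valid set has diameter at least $cR^{-1/2}$ with probability at least $1-3\alpha$. The constant may depend on $k$.*

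*(ii) Let $u$ be any realization in Assumption 3 with $u_0=0$, and suppose there is neither feedback nor drift. For all small $\varepsilon$ and all $T\ge C\varepsilon^{-2-d/\beta}\log(1/\varepsilon)$, there is a rule, not depending on the signs in (2), that is $\varepsilon$-accurate with probability at least $1-\alpha$ and under which every valid set has diameter at least*

$$c\,\varepsilon^{\min\{d/2,\ (\gamma-\beta)_+\}/\beta}$$

*with probability at least $1-3\alpha$.*

Part (i), with $\bar m=\Phi(u)$, applies to every rule whose cumulative squared error is of order $T^{d/(2\beta+d)}$. None of these rules permits a better rate than Corollary 1 gives for $\gamma\ge\beta+d/2$. Part (ii) shows that the exponent in (8) is exact and that the condition $\gamma>\beta$ is necessary. Table 1 summarizes the three regimes.

**Table 1: Best guaranteed precision under affine feedback**

| Smoothness of drift | Order of the diameter | Binding constraint |
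|---|---|---|
| $\gamma\le\beta$ | $1$ | Drift can imitate what the model learned |
| $\beta<\gamma<\beta+d/2$ | $\varepsilon^{(\gamma-\beta)/\beta}$ | Drift at the finest learned scale |
| $\gamma\ge\beta+d/2$ | $\varepsilon^{d/(2\beta)}$ | Number of learned patterns |

### 3.3 Nonlinear feedback

For a nonlinear response, $\omega_2^{f-f_0}(x)$ is the error in the candidate's local gain relative to $1-f'$, averaged over the late scores at feature $x$. If the $v_t$ in (3) equal one function $v$, then $\|\omega_2^{f-f_0}\|$ is within a factor $\Lambda$ of $\|(f'-f_0')\circ\Phi(u+v)\|$. This is the root mean squared error of the gain over the distribution of stable scores.

**Theorem 3 (Nonlinear responses).** *Suppose Assumptions 1–3 hold, $\gamma>\beta$, and $f\in\mathcal F$. In each case below, the audit can be tuned so that, for all small $\varepsilon$, all $T$ satisfying (4), every rule, and every drift process, with probability at least $1-2\alpha$ it covers $f$ and the stated bound holds whenever the archive is $\varepsilon$-accurate.*

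*(i) Let $\mathcal F$ be any class bounded in $C^s$, with $s$ as in Section 2.1, and fix any $c_*>0$. Then $\|\omega_2^{f-f_0}\|<c_*$ for every $f_0\in\widehat{\mathcal F}$.*

*(ii) Let $\mathcal F$ consist of the admissible polynomials of degree at most $J$. Suppose $u_0$ is not constant, and $\varsigma$ and $L$ are below a positive constant that does not depend on $\varepsilon$. Then every $f_0\in\widehat{\mathcal F}$ satisfies*

$$\|f_0-f\|_\infty\le C\Big(\varepsilon^{d/(2\beta)}\sqrt{\log(1/\varepsilon)}+\varepsilon^{(\gamma-\beta)/\beta}\Big).$$

Part (i) is a consistency statement. We do not determine the optimal rate for a nonparametric response.

## 4 Conclusion

Changing fundamentals need not prevent an archive from revealing feedback. In the affine model, what matters is whether drift is smoother across features than the persistent fundamental. If it is, accuracy alone guarantees a precise audit under every retraining rule, and Theorems 1 and 2 give the exact order of that precision. If it is not, an accurate model can leave feedback and drift indistinguishable.

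The results have several limits. The feature distribution is known, the response is additive and acts within one period, and the audit is tuned with known bounds on the primitives. The smoothness of drift is a maintained assumption. The precision guarantee also needs the earliest vintages and their outcomes, because those are the records in which the model had not yet learned the fundamental. An institution that keeps only its mature models discards the evidence on which the guarantee rests.

## References

Anderson, T. W., and Cheng Hsiao. 1981. Estimation of dynamic models with error components. *Journal of the American Statistical Association* 76: 598–606.

Anderson, T. W., and Herman Rubin. 1949. Estimation of the parameters of a single equation in a complete system of stochastic equations. *Annals of Mathematical Statistics* 20: 46–63.

Angrist, Joshua D., and Alan B. Krueger. 1995. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13: 225–235.

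Arellano, Manuel, and Olympia Bover. 1995. Another look at the instrumental variable estimation of error-components models. *Journal of Econometrics* 68: 29–51.

Cheng, Gary, Moritz Hardt, and Celestine Mendler-Dünner. 2023. Causal inference out of control: Estimating the steerability of consumption. arXiv:2302.04989.

Christopeit, Norbert, and Michael Massmann. 2018. Estimating structural parameters in regression models with adaptive learning. *Econometric Theory* 34: 68–111.

Daubechies, Ingrid. 1988. Orthonormal bases of compactly supported wavelets. *Communications on Pure and Applied Mathematics* 41: 909–996.

Gao, Tianwei, Garrett G. Wen, Huiying Zhong, Lihua Lei, Weijie Su, and Zhun Deng. 2026. Statistical inference under performativity: From policy feedback to self-evolving systems. arXiv:2611.00438.

Guan, Yawen, Garritt L. Page, Brian J. Reich, Massimo Ventrucci, and Shu Yang. 2023. Spectral adjustment for spatial confounding. *Biometrika* 110: 699–719.

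Kolmogorov, A. N., and V. M. Tikhomirov. 1959. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. *Uspekhi Matematicheskikh Nauk* 14(2): 3–86.

Lai, T. L., and Herbert Robbins. 1981. Consistency and asymptotic efficiency of slope estimates in stochastic approximation schemes. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 56: 329–360.

Lee, Jaewook, and Tijana Zrnic. 2026. Partially performative prediction. arXiv:2606.07890.

Livdan, Dmitry, Bernardo Maciel, and Norman Schürhoff. 2026. Self-fulfilling accuracy. Working paper, October 31.

Mendler-Dünner, Celestine, Frances Ding, and Yixin Wang. 2022. Anticipating performativity by predicting from predictions. *Advances in Neural Information Processing Systems* 35: 31171–31185.

Meyer, Yves. 1992. *Wavelets and Operators*. Cambridge University Press.

Paciorek, Christopher J. 2010. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science* 25: 107–125.

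Perdomo, Juan, Tijana Zrnic, Celestine Mendler-Dünner, and Moritz Hardt. 2020. Performative prediction. *Proceedings of the 37th International Conference on Machine Learning*: 7599–7609.

Rissanen, Jorma. 1986. Stochastic complexity and modeling. *Annals of Statistics* 14: 1080–1100.

Schmitt, Marc. 2026. Algometrics: Forecasting under algorithmic feedback. arXiv:2605.23978.

Stone, Charles J. 1982. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10: 1040–1053.

Tsybakov, Alexandre B. 2009. *Introduction to Nonparametric Estimation*. Springer.

Vovk, Vladimir. 2009. Superefficiency from the vantage point of computability. *Statistical Science* 24: 73–86.

## Appendix A Proofs

Generic constants $c,C$ may depend on the fixed primitives, the function classes, $\alpha$, $c_*$, and $C_*$. They do not depend on $c_1$ or $K$ until those constants are fixed at the end of the proof of Proposition 3. The required smallness of $\varepsilon$ may depend on both.

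Let $\mathbb E_t$ denote expectation given $u$, the seeds, and the data before date $t$. The outcome is a bounded term plus $e_t$. The inequality $e^z\le1+z+z^2e^{|z|}$ therefore gives, for every function $H$ determined before date $t$ and every $\lambda$ with $|\lambda|\,\|H\|_\infty\le c$,

$$\mathbb E_t\exp\Big(\lambda\big\{y_tH(x_t)-\mathbb E_t[y_tH(x_t)]\big\}\Big)\le\exp\big(C\lambda^2\|H\|^2\big). \tag{A.1}$$

**Proof of Proposition 1.** Let $\mathcal V$ be the piecewise polynomials of degree $\lfloor\beta\rfloor$ on $p\asymp T^{d/(2\beta+d)}$ equal cubes. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Its kernel satisfies $\|\Pi(x,\cdot)\|^2\le Cp$. Let $\mathcal V_S$ be the convex set of elements of $\mathcal V$ bounded by $S$. Start from $m_1=0$, and let $m_{t+1}$ be the $L^2$ projection onto $\mathcal V_S$ of

$$m_t+\eta_t\big(y_t-m_t(x_t)\big)\Pi(x_t,\cdot),\qquad \eta_t=\Lambda/t',\quad t'=t+\Lambda^2.$$

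Put $g=1-k$, so that $1/t'\le\eta_tg\le1$. Define $v_1=0$ and $v_{t+1}=(1-\eta_tg)v_t+\eta_tg\,a_t$. By convexity, $v_t\in\mathcal C^\gamma(L)$. Let $\mu_t=\Pi\Phi(u+v_t)$. Taylor approximation gives $\|\mu_t-\Phi(u+v_t)\|_\infty\le Cp^{-\beta/d}$. Since $|\Phi(u+v_t)|\le S-\Lambda$, we have $\mu_t\in\mathcal V_S$ for large $T$.

Before projection, the update has conditional mean

$$(1-\eta_tg)m_t+\eta_tg\,\Pi\Phi(u+a_t)=\mu_{t+1}+(1-\eta_tg)(m_t-\mu_t)$$

and total conditional variance at most $Cp\eta_t^2$. Projection cannot increase the distance to $\mu_{t+1}$. Hence $E_t=\mathbb E\|m_t-\mu_t\|^2$ satisfies $t'^2E_{t+1}\le(t'-1)^2E_t+Cp$, and summation gives $E_t\le Cp/t$. The left side of (3) thus has expectation at most $C(p/T+p^{-2\beta/d})\le CT^{-2\beta/(2\beta+d)}$. Markov's inequality completes the proof. □

**Proof of Proposition 2.** Write $\theta=[u]$ and $\xi_t=y_t\psi(x_t)-\mathbb E_t[y_t\psi(x_t)]$. Equation (1) gives

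$$Z_t(f_0)=\theta+[a_t]+X_t(f-f_0)+\xi_t. \tag{A.2}$$

The $\xi_t$ are martingale differences. Orthonormality gives $\mathbb E_t\langle w,\xi_t\rangle^2\le C|w|^2$ for every vector $w$ determined before date $t$. By (W1) and $\tau\rho^2\le N$,

$$|[a_t]|\le Cb^\gamma\le Cr\sqrt{N/\tau}. \tag{A.3}$$

Define

$$\nu_t=[a_t]-\overline{[a]}_2+\xi_t-\bar\xi_2,\qquad z_1=\theta+\overline{[a]}_1+\bar\xi_1 .$$

We show that, with probability at least $1-\alpha$,

$$|\bar\xi_0|\le C\sqrt{N/\tau},\qquad|\bar\xi_1|+|\bar\xi_2|\le C\sqrt{N/n}, \tag{A.4}$$

$$\Big|\sum_{t\le\tau}\langle X_t(F),\nu_t\rangle\Big|\le Cr\big(N+V(F)\big)\quad\text{for all }F\in\mathcal D, \tag{A.5}$$

$$\tau|\langle Wz,\bar\nu_0\rangle|\le Cr\big(N+\tau|z|^2\big)\quad\text{for }z\in\{\theta,z_1\} \tag{A.6}$$

and all $W\in\mathcal W$ with entries in $[-1,1]$. At $f_0=f$, inequalities (A.5) and (A.6) are (5) and (6) for a suitable $C_0$. Each step below uses a bounded number of events, and constants are chosen so that their failure probabilities sum to at most $\alpha$. Inequality (A.4) follows from Markov's inequality.

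*Step 1. Proof of (A.5).* By (A.3) and Cauchy–Schwarz, drift contributes at most $Cr\sqrt{NV(F)}$. The remainder is

$$M(F)=\sum_{t\le\tau}\langle X_t(F),\xi_t\rangle-\sum_{t\in A_2}\Big\langle\frac\tau n\bar X_0(F),\xi_t\Big\rangle .$$

Each coefficient vector in this sum is determined before its date. Since $\tau\le n$, their squared norms sum to at most $2V(F)$. Their entries are at most $CN^{-1/2}$, because $\int|\psi_{lj}|\le N^{-1/2}$. The $\psi_{lj}$ have disjoint supports and are bounded by $C\sqrt N$. Thus, for each coefficient vector $w$, the function $H=\langle w,\psi\rangle$ satisfies $\|H\|_\infty\le C$ and $\|H\|=|w|$.

Iterating (A.1) gives $\mathbb E\exp\{\pm\lambda M(F)-C\lambda^2V(F)\}\le1$ for $\lambda=\sqrt{\ell/N}$, which is small. Apply Markov's inequality and a union bound over the net of $\mathcal D$. For every net point,

$$|M(F)|\le C\lambda V(F)+C\ell/\lambda\le Cr\big(N+V(F)\big).$$

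If $\|F-\tilde F\|_\infty\le1/\tau$, the same bounds on the entries give

$$|M(F)-M(\tilde F)|\le C\big(1+\overline{|y|}_0+\overline{|y|}_2\big),\qquad V(\tilde F)\le2V(F)+2.$$

The averages of $|y_t|$ are at most $C$ by Markov's inequality, and $rN\ge1$. This proves (A.5).

*Step 2. Proof of (A.6).* By (A.3), the drift in $\bar\nu_0$ contributes at most $Cr\sqrt{N\tau}\,|z|\le Cr(N+\tau|z|^2)$. It remains to pair $Wz$ with $\xi=\bar\xi_0-\bar\xi_2$.

Let $P_q$ be the projection onto the coordinates of group $q$. For every vector $w$, we have $|\langle Ww,\xi\rangle|\le\sum_q|\langle P_qw,\xi\rangle|$. For the fixed vector $\theta$,

$$\tau\,\mathbb E\sum_q|\langle P_q\theta,\xi\rangle|\le C\sqrt\tau\sum_q|P_q\theta|\le C\sqrt{Q\tau}\,|\theta|\le Cr\big(N+\tau|\theta|^2\big).$$

Markov's inequality proves (A.6) for $z=\theta$.

For $z=z_1$ there are two further terms. First, (A.3) and (A.4) give $\tau|\overline{[a]}_1|\,|\xi|\le CrN$. Second, condition on the earlier of two blocks and apply the variance bound to the later one. This gives $\mathbb E\langle P_q\bar\xi_1,\bar\xi_i\rangle^2\le CN/(Q\tau^2)$ for $i=0,2$. Therefore

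$$\tau\,\mathbb E\sum_q|\langle P_q\bar\xi_1,\xi\rangle|\le C\sqrt{QN}\le CrN,$$

and Markov's inequality applies again. Finally, (A.3) and (A.4) imply $\tau|\theta|^2\le2\tau|z_1|^2+CN$. This proves (A.6) for $z=z_1$. □

**Proof of Lemma 1.** Let $\zeta$ be the vector of signs at the audit level. Orthonormality gives

$$\theta=[u_0]+\varsigma\rho N^{-1/2}\zeta,$$

and (W1) gives $|\theta|\le C\rho$. There is $c_3>0$, depending only on $c_*$ and $C_*$, such that every $W$ in the statement has at least $c_3N$ entries with $|W_{jj}|\ge c_3$. Call these coordinates active. Set $c_2=c_3^{3/2}\varsigma/5$, and let $B$ be the event that the conclusion fails.

Let $\mathbb P$ be the joint law of all signs, the seeds, and the first $\tau$ observations. Let $\mathbb P^0$ be the corresponding law when the audit level of (2) is omitted from the outcomes. The rule and the drift process depend on $\zeta$ only through the data. Under $\mathbb P^0$, therefore, $\zeta$ is independent of the early vintages. The omitted term has norm $\varsigma\rho$, so the chain rule and Assumption 2 give

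$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^0)\le\iota\varsigma^2\rho^2\tau\le\iota\varsigma^2c_1N. \tag{A.7}$$

Take the $1/\tau$-net of $\mathcal D$ and a net of the admissible matrices with a sufficiently small constant mesh. There are at most $e^{C\ell}$ pairs. For small $\varepsilon$ we have $1/\tau\le c_2\rho/2$. On $B$, some net pair then satisfies

$$|\bar X_0(F)-W\theta|\le2c_2\rho. \tag{A.8}$$

Fix a net pair with $M\ge c_3N$ active coordinates. On each active coordinate, guess $\zeta_j$ by the sign of $\bar X_0(F)_j/W_{jj}-[u_0]_j$. A wrong guess contributes at least $(c_3\varsigma\rho)^2/N$ to the squared distance in (A.8). If $M/4$ guesses were wrong, that squared distance would be at least $c_3^3\varsigma^2\rho^2/4>4c_2^2\rho^2$. Hence (A.8) requires fewer than $M/4$ wrong guesses. Under $\mathbb P^0$, Hoeffding's inequality bounds the probability of this event by $e^{-M/8}$.

Since $\ell/N\to0$, it follows that $\mathbb P^0(B)\le e^{-c_3N/16}$ for small $\varepsilon$. The data-processing inequality gives $\mathbb P(B)\log(1/\mathbb P^0(B))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P^0)+\log2$. By (A.7),

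$$\mathbb P(B)\le\frac{16\,(\iota\varsigma^2c_1N+\log2)}{c_3N}.$$

This is at most $\alpha$ when $c_1$ is small and $N$ is large. □

**Proof of Proposition 3.** Choose $C_*$ to bound $|\omega_i^F|$ uniformly over $F\in\mathcal D$, and fix $c_1$ as in Lemma 1. Work on the intersection of the event in that lemma with (A.4)–(A.6), which hold conditionally on each $u$. The intersection has probability at least $1-2\alpha$, and $f\in\widehat{\mathcal F}$ on it. The rest of the proof is deterministic.

Suppose (3) holds. Take $f_0=f-\delta F\in\widehat{\mathcal F}$ with $\|\omega_2^F\|\ge c_*$, and abbreviate $X_t=X_t(F)$. By (7), $1+\delta\omega_i^F$ is an average of values of $(1-f_0')/(1-f')$. Hence

$$\Lambda^{-2}\le1+\delta\omega_i^F\le\Lambda^2,\qquad\text{and therefore}\qquad|\delta|\le\Lambda^2/c_*. \tag{A.9}$$

*Step 1. Late vintages contain the detail.* Let $x_{(j)}$ be a fixed corner of the group containing cell $j$. For $i=1,2$, let $W_i\in\mathcal W$ have entries $\omega_i^F(x_{(j)})$. We claim that, for small $\varepsilon$,

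$$|\bar X_i-W_i\theta|\le C\rho/K,\qquad i=1,2. \tag{A.10}$$

The function $G=F\circ\Phi$ is bounded in $C^s$, and $G'=\{F'/(1-f')\}\circ\Phi$. Fix $v\in\mathcal C^\gamma(L)$. On cell $j$, let $q_j$ be a Taylor polynomial of $u$ of degree $\lfloor\beta\rfloor$. It has bounded coefficients and satisfies $|u-q_j|\le C\rho$ there. For small $\varepsilon$, Assumption 1 places $q_j+v$ in the domain of $G$. The mean value theorem gives, uniformly on the cell,

$$G(u+v)=G(q_j+v)+\Big\{G'\big((u+v)(x_{(j)})\big)+o(1)\Big\}(u-q_j).$$

In the nonlinear configuration, the error is $o(1)$ because $G'$ is Lipschitz, the functions $u+v$ are equicontinuous, and the groups shrink. In the affine configuration, $G'$ is constant and the error is zero.

Integrate against $\psi_{lj}$. The first term has bounded $\gamma$-Hölder norm on the cell, so it contributes $O(b^\gamma N^{-1/2})$. The vanishing moments give $\int(u-q_j)\psi_{lj}=\theta_j$. Since $\gamma>\beta$,

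$$[G(u+v)]_j=G'\big((u+v)(x_{(j)})\big)\,\theta_j+o(\rho N^{-1/2}),$$

uniformly in $j$, $v$, $F$, and $f$. Set $v=v_t$ and average over $A_i$. By Bessel's inequality and (3), replacing $G(u+v_t)$ with $F\circ m_t$ changes the average vector by at most $C\varepsilon\le C\rho/K$. This proves (A.10).

*Step 2. Early and late vintages differ.* Define

$$R=\sum_{t\le\tau}|X_t-\bar X_2|^2 .$$

The functions $\omega_2^F$ are equicontinuous, and they are constant in the affine configuration. For small $\varepsilon$, the mean square of the entries of $W_2$ is therefore at least $c_*^2/2$. Lemma 1 and (A.10) give $|\bar X_0-\bar X_2|\ge c_2\rho/2$ when $K$ is large. Also $\tau\rho^2\ge c_1N/2$ for small $\varepsilon$, and $|\bar X_2|\le C\rho$. Jensen's inequality and the triangle inequality now give

$$R\ge c_1c_2^2N/8,\qquad V(F)\le2R+CN. \tag{A.11}$$

*Step 3. The two instruments reproduce this difference.* By (A.2), the vector $z=\bar Z_1(f_0)$ equals $z_1+\delta\bar X_1$. Condition (4) gives $N/n\le4\varepsilon^2$. Together with (A.4) and $b^\gamma=o(\rho)$, this gives $|z_1-\theta|\le C\rho/K$. By (A.10),

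$$|z-(I+\delta W_1)\theta|\le C\rho/K,\qquad|z|+|z_1|\le C\rho .$$

Set $W=W_2(I+\delta W_1)^{-1}\in\mathcal W$. Its entries are bounded by (A.9), and

$$|Wz-\bar X_2|\le C\rho/K. \tag{A.12}$$

Consider the combined moment

$$\Gamma=\sum_{t\le\tau}\big\langle X_t-Wz,\ Z_t(f_0)-\bar Z_2(f_0)\big\rangle .$$

Because $f_0$ satisfies (5) and (6), inequality (A.11) gives $|\Gamma|\le Cr(N+R)$.

*Step 4. Solve for $\delta$.* By (A.2), $Z_t(f_0)-\bar Z_2(f_0)=\delta(X_t-\bar X_2)+\nu_t$. Substitution gives the identity

$$\Gamma=\delta R+\delta\sum_{t\le\tau}\langle\bar X_2-Wz,\,X_t-\bar X_2\rangle+\sum_{t\le\tau}\langle X_t,\nu_t\rangle-\tau\langle Wz_1,\bar\nu_0\rangle-\delta\tau\langle W\bar X_1,\bar\nu_0\rangle .$$

The second term is at most $C|\delta|\sqrt{NR}/K$ in absolute value, by (A.12) and Cauchy–Schwarz. The third and fourth are at most $Cr(N+R)$, by (A.5) and (A.6).

The last term contains the dependence of late vintages on early noise. Write $\bar X_1=W_1\theta+(\bar X_1-W_1\theta)$. Since $WW_1\in\mathcal W$, inequalities (A.6) and (A.9) bound the first contribution by $CrN$. Inequalities (A.3) and (A.4) give $|\bar\nu_0|\le C\sqrt{N/\tau}$, so (A.10) bounds the second by $C|\delta|N/K$. Collecting terms,

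$$|\delta|\Big(R-\frac CK\sqrt{NR}-\frac CKN\Big)\le Cr(N+R).$$

By (A.11), $N/R\le8/(c_1c_2^2)$. This bound does not involve $K$. Choose $K$ large enough that the parenthesis is at least $R/2$. Then $|\delta|\le2C\{1+8/(c_1c_2^2)\}\,r$. □

**Proof of Theorem 1 and Corollary 1.** Every candidate has the form $f-\delta F$, where $F$ is the identity and $\delta=k-k_0$. Here $\omega_2^F=1/(1-k)\ge1/\Lambda$. Apply Proposition 3 with $c_*=1/\Lambda$. Since $r=b^{d/2}+b^{\gamma-\beta}$ and $b\le C\varepsilon^{1/\beta}$, inequality (8) follows. For the corollary, take $\varepsilon=\max\{C',1\}T^{-\beta/(2\beta+d)}$, which satisfies (4). □

**Proof of Theorem 2.** Suppose two admissible environments have gains $k$ and $k+\Delta$, and their records are within total variation distance $\alpha$. In the first environment, a valid set contains $k$ with probability at least $1-\alpha$ and $k+\Delta$ with probability at least $1-2\alpha$. Its diameter is thus at least $\Delta$ with probability at least $1-3\alpha$. We construct such pairs.

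*Part (i).* Take the alternative with fundamental $u-\Delta\bar m$, gain $k+\Delta$, and no drift, where $\Delta=cR^{-1/2}$. It is admissible for small $c$. Given the same history, the conditional outcome means differ by $\Delta(m_t-\bar m)(x_t)$. The chain rule bounds the divergence between the records by $\iota\Delta^2R=\iota c^2$. For small $c$, Pinsker's inequality makes the total variation distance at most $\alpha$.

*Part (ii).* Write $\kappa_i=\varsigma2^{-i(\beta+d/2)}$, and let $\bar u$ be the series (2) truncated after level $l$. Choose the smallest $l$ with $\|u-\bar u\|\le\varepsilon$. This choice does not depend on the signs, and $2^{-l}\asymp\varepsilon^{1/\beta}$.

Let $\hat u_t$ be the truncated series in which $\zeta_{ij}$ is replaced by the sign of $\sum_{t''<t}y_{t''}\psi_{ij}(x_{t''})$. Without feedback or drift, the summands are i.i.d. with mean $\kappa_i\zeta_{ij}$. Apply (A.1) with $|\lambda|=c\kappa_i$, which is allowed because $\kappa_i\|\psi_{ij}\|_\infty\le C$. The sign is wrong with probability at most $\exp\{-c(t-1)\kappa_i^2\}$. Consequently,

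$$\mathbb E\sum_{t\ge1}\|\hat u_t-\bar u\|^2\le\sum_{i\le l}2^{id}\cdot4\kappa_i^2\sum_{t\ge1}e^{-c(t-1)\kappa_i^2}\le C2^{ld}. \tag{A.13}$$

Since $\kappa_l^{-2}\asymp\varepsilon^{-2-d/\beta}$, a union bound and the assumed size of $T$ also give

$$\Pr\big(\hat u_t=\bar u\text{ for all }t>T/2\big)\ge1-\alpha. \tag{A.14}$$

Both rules below are $\varepsilon$-accurate on this event.

If $\gamma-\beta\ge d/2$, deploy $m_t=\hat u_t$. Part (i) and (A.13) give diameter at least $c2^{-ld/2}\asymp\varepsilon^{d/(2\beta)}$.

If $\gamma-\beta<d/2$, deploy $m_t=0$ for $t\le T/2$ and $m_t=\hat u_{T/2+1}$ afterward. Take the alternative with the same $u$, gain $\Delta=c2^{-l(\gamma-\beta)_+}$, and deterministic drift

$$a_t=-\Delta\,\bar u\,\mathbb 1\{t>T/2\}.$$

By (W2), $\bar u$ has $\gamma$-Hölder norm at most $C2^{l(\gamma-\beta)_+}$, so the alternative is admissible for small $c$. Drive both environments with the same features and shocks. Their first halves coincide because the score is zero. If $\hat u_{T/2+1}=\bar u$, feedback and drift cancel in the second half, and the entire records coincide. By (A.14), the total variation distance is at most $\alpha$. Finally, $\Delta\asymp\varepsilon^{(\gamma-\beta)_+/\beta}$. □

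**Proof of Theorem 3.** *Part (i).* Use the nonlinear configuration with $\mathcal D=\{f_1-f_2:f_1,f_2\in\mathcal F\}$. Every candidate is $f-\delta F$ with $\delta=1$ and $F=f-f_0\in\mathcal D$. Since $r\to0$, we have $Cr<1$ for small $\varepsilon$. Proposition 3 then excludes every candidate with $\|\omega_2^{f-f_0}\|\ge c_*$.

*Part (ii).* Let $\mathcal D$ be the polynomials of degree at most $J$ that vanish at zero and have uniform norm one on $[-S,S]$. Then $\mathcal N\le(3\tau)^J$, so $\ell\le C\log(1/\varepsilon)$. Every candidate is $f-\delta F$ with $F\in\mathcal D$ and $\delta=\|f-f_0\|_\infty$.

The function $\Phi(u_0)$ is continuous and not constant, while $F'$ is a nonzero polynomial. Hence $\|(F\circ\Phi)'(u_0)\|>0$. This norm is continuous on the compact set of pairs $(F,f)$, so it has a positive minimum $2c_*$ that does not depend on $\varsigma$ or $L$. The functions $(F\circ\Phi)'$ are uniformly Lipschitz, and $\|u+v_t-u_0\|_\infty\le C\varsigma+L$. For small $\varsigma$ and $L$, it follows that $\|\omega_2^F\|\ge c_*$ for all $F\in\mathcal D$. Proposition 3 gives $\|f-f_0\|_\infty\le Cr$, which is the stated bound. □
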